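# Sampler Stochasticity Reveals the Score: Rigidity and a Sum Rule for the Reward Gap in Diffusion RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are commonly fine-tuned with an SDE sampler of stochasticity $\eta>0$ and deployed with the ODE sampler $\eta=0$. An exact score has the same output law for every $\eta$. A fine-tuned network may not, which creates a **reward gap**. We determine exactly when this gap vanishes for all rewards. Under a decay condition at infinity, a smooth network whose output law is the same for infinitely many $\eta$ in a compact subinterval of $(0,\infty)$ must equal the true score of that law at every noise level, up to a divergence-free field. The network need not be conservative or close to a score. Consequently, randomizing $\eta$ makes the terminal RLHF objective determine all intermediate marginals, and every maximizer has zero gap. We also prove a sum rule. To first order, the output error is a power series in $(1-\eta^2)/(1+\eta^2)$, and the squared norms of its coefficients sum to exactly twice the score-matching loss of the gradient part of the error. This correspondence is unitary, and a two-sided nonlinear version holds for conservative networks. It yields gap bounds that are sharp to first order for every data law and reward in our class.

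## 1 Introduction

Policy-gradient methods such as DDPO (Black et al., 2024) and Flow-GRPO (Liu et al., 2025) need random transitions, so they train a diffusion model through an SDE sampler. The trained network is then usually run through an ODE. The standard justification is that, for an exact score, all these samplers have the same marginals (Anderson, 1982; Song et al., 2021).

Sheng et al. (2025) pointed out that fine-tuning removes this justification. Their objective involves only the terminal law, so nothing forces the network $s$ and the intermediate densities $q_t$ to satisfy the divergence-free condition $\nabla\cdot(q_ts)=\Delta q_t$. They computed the resulting reward gap for one-parameter Gaussian controls and gave a Gronwall bound for general networks. That bound stays positive even for an exact score, so it does not tell us which networks have a gap. We ask:

> **Which networks can be trained with one sampler and deployed with another at no cost, and what determines the cost for the others?**

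Our answer has three parts.

- **Rigidity.** The output law is independent of $\eta$ if and only if the divergence-free condition holds at all times along a forward noising path (Theorem 3.1). This is a converse to the marginal-preservation theorem, and its hypothesis concerns terminal laws only.
- **Training.** Average the terminal objective over $\eta$ in any interval, for instance $[1,1.2]$. Its maximizers are then exactly the scores of the reward-tilted law, up to divergence-free fields (Corollary 3.2). Near-maximizers have a small ODE gap (Proposition 3.3).
- **A sum rule.** The linearized map from a gradient score error to the curve of output errors over all $\eta$ is unitary onto a Hardy space (Theorem 4.1). Theorem 4.2 is a nonlinear version. The first-order worst-case gap therefore factors into a reward term, a distribution-shift term and an explicit sampler term (Corollary 4.3). Separating the first two effects was left open by Sheng et al.

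**Related Literature.** Earlier characterizations of exact scores use information at intermediate times. Horvat & Pfister (2024) derive the divergence-free freedom by requiring the whole marginal path to be unchanged; see also Khelifa et al. (2026). Daras et al. (2023) show that a conservative network is a score if its denoiser is consistent from every intermediate state. Lai et al. (2023) penalize the Fokker–Planck residual, and Deveney et al. (2023) bound the ODE–SDE gap by it. Our theorem goes in the opposite direction. Domingo-Enrich et al. (2025) single out $\eta=1$ as the training level whose path-KL optimal control can be reused with arbitrary samplers. Their result concerns that particular control. Cao et al. (2023) derive the first-order output error as a function of $\eta$ and study $\eta=0$ and $\eta\to\infty$. We identify the kernel, norm and range of this linear map.

Two ideas come from elsewhere. The multiplier in Lemma A.1 adapts the method of Doi (1994) for Schrödinger equations. Theorem 4.1 is an analogue of the isometries for canonical systems and triangular operator models (de Branges, 1968; Brodskii, 1971), although we prove it directly.

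**Organization of the paper.** Section 2 fixes the setting. Section 3 states the rigidity theorem and its consequences for training, and Section 4 states the sum rule. Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Forward-Backward Diffusion Models

We work in continuous time with the Ornstein–Uhlenbeck schedule. VE, VP and flow-matching schedules reduce to it by a deterministic change of time and scale that leaves $\eta$ unchanged. Generation runs from $t=-\infty$ (noise) to $t=0$ (data).

For a law $q$ on $\mathbb R^d$, let $q_t$ be the law of $e^tX+\sqrt{1-e^{2t}}Z$, where $X\sim q$ and $Z\sim\mathcal N(0,I)$ are independent. Then
$$\partial_tq_t=-\nabla\cdot(xq_t)-\Delta q_t.\tag{1}$$
The sampler with network $s$ and stochasticity $\eta\ge0$ is
$$dY_t=\big[Y_t+(1+\eta^2)s(t,Y_t)\big]dt+\sqrt2\,\eta\,dB_t.\tag{2}$$
Thus $\eta=0$ is the ODE and $\eta=1$ is DDPM. With $a=\eta^2$, its density solves
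$$\partial_tq=-\nabla\cdot\big(q(x+s)\big)+a\big(\Delta q-\nabla\cdot(qs)\big).\tag{3}$$
The *output law* $\mu_\eta$ is the limit as $T\to\infty$ of the law of $Y_0$ when $Y_{-T}\sim\mathcal N(0,I)$. For the networks below, Appendix A shows that this limit exists in total variation.

### 2.2 Admissible Networks

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Definition 2.1.**

1. A density $p$ is *regular* if $\log p(x)=-\frac12x^\top\Sigma^{-1}x+h(x)$, where $\Sigma\succ0$ and $h$ is smooth with bounded derivatives of every order $\ge1$.
2. $\mathcal C$ is the set of smooth fields $\delta(t,x)$ such that, for some $c\in(0,1]$ and every multi-index $\alpha$,
$$|\partial_x^\alpha\delta|+|\partial_t\partial_x^\alpha\delta|\le C_\alpha e^{ct}\langle x\rangle^{-1-c}.$$
3. A network is *admissible* if $s=\nabla\log p_t+\delta$ for some regular $p$ and some $\delta\in\mathcal C$. It is *conservative* if $\delta$ is a spatial gradient.

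Every compactly supported law becomes regular after an arbitrarily small Gaussian smoothing, as in early stopping. Regularity is preserved under tilting by a concave quadratic reward, or by a smooth reward with bounded derivatives.

The admissible class contains the exact score of every regular law. It is closed under arbitrary smooth changes on any bounded region of space-time. No constant is assumed small.

### 2.3 Diffusion RLHF

Following Sheng et al. (2025), the objective and the reward gap are
$$F_\eta(s)=\mathbb E_{\mu_\eta}r-\beta\,\mathrm{KL}(\mu_\eta\|p^{\rm ref}),\qquad \Delta_\eta=|\mathbb E_{\mu_0}r-\mathbb E_{\mu_\eta}r|.$$
We assume that the tilted law $p^*=p^{\rm ref}e^{r/\beta}/Z_\beta$ is regular. Then
$$F_\eta(s)=\beta\log Z_\beta-\beta\,\mathrm{KL}(\mu_\eta\|p^*).\tag{4}$$

## 3 Theory on zero reward gap

The results of this section are proved in Appendix C.

**Theorem 3.1 (Rigidity).** *For an admissible network $s$, the following are equivalent.*

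1. *$\mu_\eta$ is the same law for infinitely many $\eta$ in a compact subinterval of $(0,\infty)$.*
2. *$\mu_\eta=\mu_0$ for all $\eta\ge0$. That is, $\Delta_\eta=0$ for every $\eta$ and every bounded reward.*
3. *There is a law $q$ such that $\nabla\cdot\big(q_t\,s(t,\cdot)\big)=\Delta q_t$ for all $t<0$.*

*In this case $q=\mu_0$. If $s$ is also conservative, then $s=\nabla\log q_t$.*

If statement 3 fails, then $\mu_\eta\ne\mu_0$ for all $\eta>0$ outside a discrete set. So agreement of the ODE with one SDE, whose level is drawn from a continuous distribution, almost surely certifies the network at all noise levels.

The main implication is $2\Rightarrow3$. We prove it by letting $a$ be complex. For $\operatorname{Re}a\ge0$, equation (3) can be solved starting from noise. For $\operatorname{Re}a\le0$, it can be solved in the opposite direction, starting from the common output. On the imaginary axis it is a reversible equation of Schrödinger type, so the two solutions agree there. Each intermediate density is therefore an entire function of $a$. We show that this function is bounded and apply Liouville's theorem.

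**Corollary 3.2 (Randomized stochasticity).** *Let $\nu$ be a probability measure whose support is an infinite compact subset of $(0,\infty)$. An admissible network maximizes $\int F_\eta\,\nu(d\eta)$ if and only if*
$$\nabla\cdot\big(p_t^*(s-\nabla\log p_t^*)\big)=0\quad\text{for all }t<0.$$
*Every maximizer has $\mu_\eta=p^*$ for all $\eta\ge0$, including the ODE. The unique conservative maximizer is $\nabla\log p_t^*$.*

The conclusion about the ODE is stable, with a logarithmic modulus.

**Proposition 3.3.** *Let $s$ be admissible and $0<\eta_1<\eta_2$. Suppose that $\int_{\eta_1}^{\eta_2}\mathrm{KL}(\mu_\eta\|p^*)\,d\eta\le\varepsilon\le\frac12$. Then, for every $k$,*
$$\mathrm{TV}(\mu_0,p^*)\le C_k\big(\log(1/\varepsilon)\big)^{-k}.$$
*The constant depends only on $k,\eta_1,\eta_2$ and on $p,c,(C_\alpha)$ in Definition 2.1.*

## 4 A sum rule for the reward gap

The results of this section are proved in Appendix D. Fix a regular $p$ and put
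$$z=\frac{1-\eta^2}{1+\eta^2},\qquad \mathcal L(\delta)=\int_{-\infty}^0\mathbb E_{p_t}|\delta(t,\cdot)|^2\,dt.$$
DDPM is the center $z=0$ of the unit disc, and the ODE is the boundary point $z=1$. The functional $\mathcal L$ is the score-matching loss. By Girsanov's theorem, the KL divergence of the exact path law from the perturbed one at level $\eta$ is $\mathcal L(\delta)/(1-z^2)$.

Let $\mathcal G$ be the closure, in the norm $\sqrt{2\mathcal L}$, of the spatial gradients of smooth compactly supported functions of $(t,x)$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. Let $\mathcal H^2$ be the Hardy space of series $\sum_{n\ge0}g_nz^n$ with mean-zero coefficients $g_n\in L^2(p)$ and squared norm $\sum_n\|g_n\|_{L^2(p)}^2$.

For $\delta\in\mathcal C$, let $\mu_\eta^\varepsilon$ be the output of $\nabla\log p_t+\varepsilon\delta$. Define the first-order response
$$J\delta(z)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\frac{d\mu^\varepsilon_\eta}{dp}.$$

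**Theorem 4.1 (Sum rule).** *For every regular $p$ and every $\delta\in\mathcal C$, we have $J\delta(z)=\sum_{n\ge0}g_nz^n$ for $|z|<1$, with*
$$\sum_{n\ge0}\|g_n\|^2_{L^2(p)}=2\,\mathcal L(\Pi\delta).\tag{5}$$
*Moreover, $J$ extends to a unitary map from $\mathcal G$ onto $\mathcal H^2$.*

Keeping only the term $n=0$ gives the leading order of the usual Girsanov bound for DDPM. For gradient errors, (5) says that the slack in that bound is exactly the dependence of the output on the sampler. Surjectivity says that no other constraint links the outputs at different $\eta$.

For the nonlinear statement, write a conservative network as $s=\nabla\log\gamma_t$, where $\gamma_t=p_te^{\psi_t}$ and $\psi_t(0)=0$. Define its Fokker–Planck residual $R$ and a constant $M$ by
$$R=\frac{\partial_t\gamma+\nabla\cdot(x\gamma)+\Delta\gamma}{\gamma},\qquad M=2\sup|\psi|+\int_{-\infty}^0\|R_t\|_\infty\,dt.$$
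By (1), $R=\partial_t\psi+(x+2\nabla\log p_t)\cdot\nabla\psi+\Delta\psi+|\nabla\psi|^2$. Hence $M$ is finite, and $M=O(\varepsilon)$ when $\delta=\nabla\psi$ is scaled by $\varepsilon\to0$.

**Theorem 4.2 (Nonlinear sum rule).** *Let $s=\nabla\log p_t+\delta$ be admissible and conservative. Then $d\mu_\eta/dp=1+\sum_{n\ge0}g_nz^n$ for all $\eta>0$, and*
$$2e^{-M}\mathcal L(\delta)\le\sum_{n\ge0}\|g_n\|_{L^2(p)}^2\le2e^{M}\mathcal L(\delta).$$

**Corollary 4.3.** *In the setting of Theorem 4.2, let $r\in L^2(p)$, $\eta>0$ and $A=e^{M/2}\sqrt{2\mathcal L(\delta)\operatorname{Var}_p(r)}$.*

1. *We have $\displaystyle|\mathbb E_{\mu_\eta}r-\mathbb E_{\mu_1}r|\le A\,\frac{|1-\eta^2|}{2\eta}$.*
2. *If $\mu_{\eta_k}=p$ at distinct levels $\eta_1,\dots,\eta_n>0$, then*
$$|\mathbb E_{\mu_\eta}r-\mathbb E_pr|\le A\,\frac{1+\eta^2}{2\eta}\prod_{k=1}^n\frac{|\eta^2-\eta_k^2|}{\eta^2+\eta_k^2}.$$
3. *If $\mu_{\eta_k}=p$ at distinct positive levels with $\sum_k\min(\eta_k^2,\eta_k^{-2})=\infty$, then $\delta=0$.*

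*For the first-order response on $\mathcal G$, the same statements hold with $M=0$ and are sharp for every $p$ and $r$. The bounds in parts 1 and 2 are attained. If the series in part 3 converges, then some nonzero $\delta\in\mathcal G$ has zero response at every $\eta_k$.*

With $p=p^*$, part 2 describes training to optimality at $n$ levels. Part 3 is a Müntz–Szász criterion for sampler stochasticity.

The sum rule also bears on the choice of a single training level. Let $p$ be the pretrained law, and let $S\subset\mathcal G$ be a finite-dimensional space of updates. The best first-order reward gain at level $\eta$ with path-KL budget $b$ is $\sqrt{2b\,\Gamma(\eta)}$, where
$$\Gamma(\eta)=\sup_{0\ne\delta\in S}\frac{(1-z^2)\,\mathbb E_p[r\,J\delta(z)]^2}{2\mathcal L(\delta)}.$$

**Corollary 4.4.** *For every $r\in L^2(p)$ and every such $S$, $\Gamma(\eta)\to0$ both as $\eta\to0$ and as $\eta\to\infty$. For every $\eta_0>0$, some one-dimensional $S$ has*
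$$\Gamma(\eta)=\operatorname{Var}_p(r)\Big(\frac{2\eta\eta_0}{\eta^2+\eta_0^2}\Big)^2.$$

Thus, by this measure, the best level is an interior one, and the parametrization can place it anywhere. This is consistent with the interior optimum observed by Sheng et al., but it does not predict their value $1.2$.

## 5 Gaussian examples

Both examples have $d=1$ and $p=\mathcal N(0,1)$. They are computed directly and lie outside Definition 2.1.

**Finitely many levels and a small loss do not control the ODE.** For $s=-x+b(t)$, the output is Gaussian with variance $1$ and mean $(1+a)\int_{-\infty}^0e^{at}b(t)\,dt$. Fix distinct $a_k=\eta_k^2$, a number $m\in\mathbb R$ and a small $\varepsilon>0$. By partial fractions, some finite sum of decaying exponentials $b$ satisfies
$$\int_{-\infty}^0e^{at}b(t)\,dt=\frac{m\varepsilon}{a+\varepsilon}\prod_{k=1}^n\frac{a_k-a}{a_k+a}.$$
Then $\mu_{\eta_k}=p$ for every $k$, while $\mu_0=\mathcal N(m,1)$. By Plancherel's theorem, $\mathcal L(b)=m^2\varepsilon/2$, which is arbitrarily small.

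**The converse needs a hypothesis.** Let $\Phi:[1,\infty)\to[1,\infty)$ be continuous, with $\Phi(1)=1$, slopes $3,-3,3$ on the three thirds of $[1,2]$, and $\Phi(u)=u$ for $u\ge2$. This map preserves Lebesgue measure. Put $s=-k(t)x$, where $k=u\Phi'(u)/\Phi(u)$ at $u=e^{-2t}$. For $a>0$, the output is a centered Gaussian with variance
$$a\int_1^\infty\Phi(u)^{-1-a}\,du=a\int_1^\infty u^{-1-a}\,du=1.$$
The ODE output is also $\mathcal N(0,1)$. Yet statement 3 of Theorem 3.1 would force $k\equiv1$. So the theorem fails for networks that are merely Lipschitz in space and piecewise smooth in time.

## 6 Conclusion and Further Directions

For admissible networks, the divergence-free condition is necessary as well as sufficient for all reward gaps to vanish, and randomizing $\eta$ enforces it using terminal laws alone. To first order, the score-matching loss of a gradient error equals its total output error over all samplers.

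We have not treated time discretization, and we do not claim that the modulus in Proposition 3.3 is optimal. It remains open whether rigidity holds for bounded $\delta$ without spatial decay. It is also open whether the outputs $(\mu_\eta)$ determine a conservative network that is not a score.

## A Lemmas on samplers with complex stochasticity

Fix an admissible $s=\nabla\log p_t+\delta$. Unmarked norms and inner products are those of complex $L^2(dx)$, and $\mathcal S$ is the Schwartz space.

Let $\Sigma_t=e^{2t}\Sigma+(1-e^{2t})I$. Gaussian conditioning gives
$$p_t(x)\propto e^{-x^\top\Sigma_t^{-1}x/2}\;\mathbb E\,e^{h(e^t\Sigma\Sigma_t^{-1}x+Z_t)}$$
for a centered Gaussian $Z_t$. Differentiating under the expectation shows that $v:=x+\nabla\log p_t$ is $(I-\Sigma_t^{-1})x$ plus a field that is $O(e^t)$ together with all its spatial derivatives.

Define
$$D=\nabla-\tfrac12\nabla\log p_t,\qquad H=D^*D,\qquad \mathcal T=-v\cdot\nabla-\tfrac12\nabla\cdot v,\qquad Kw=D^*(\delta w).$$
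The operator $\mathcal T$ is skew-symmetric. Also $H=-\Delta+W$, where $W=\frac14|v-x|^2+\frac12(\nabla\cdot v-d)\ge C^{-1}|x|^2-C$. The substitution $q=\sqrt{p_t}\,w$ turns (3) into
$$\partial_tw=P_aw,\qquad P_a=B+aG,\qquad B=\mathcal T+K,\qquad G=-H+K.\tag{6}$$
Solutions conserve the mass $\langle w,\sqrt{p_t}\rangle$. Let $L_t=\{w:\langle w,\sqrt{p_t}\rangle=0\}$.

Put $N=1-\Delta+|x|^2/4$. Let $Q$ be the domain of $N^{1/2}$ and $Q'$ its dual. As operators $Q\to Q'$, the $B_t$ are uniformly bounded, and $G_t$ is norm-continuous on the compactified interval $[-\infty,0]$.

**Lemma A.1.** *Suppose that $\operatorname{Re}a\ge0$ and $\tau\le t$, or that $\operatorname{Re}a\le0$ and $t\le\tau$. For $w_0\in\mathcal S$, equation (6) has a unique $\mathcal S$-valued solution $U_a(t,\tau)w_0$ equal to $w_0$ at time $\tau$. Uniformly in $t$ and $\tau$,*
$$\|N^kU_a(t,\tau)w_0\|\le e^{C_k(1+|a|)}\|N^kw_0\|,\qquad k=0,1,\dots\tag{7}$$
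*The solution is holomorphic in $a$ in the open half-plane and smooth up to the imaginary axis. On bounded sets of $a$, each $a$-derivative grows at most polynomially in $|t-\tau|$.*

*Proof.* Reversing time replaces $(B,a)$ by $(-B,-a)$. The terms involving $B$ and $\partial_tE$ below are estimated in absolute value, so it suffices to treat $\operatorname{Re}a\ge0$. Put $\omega=\operatorname{Im}a$.

*Step 1: a multiplier.* Let $m=(\Lambda^2+|x|^2+|\xi|^2)^{1/2}$ with $\Lambda\ge1$. Let $S^k$ be the class of symbols $\sigma$ with $|\partial_x^\alpha\partial_\xi^{\alpha'}\sigma|\le C_{\alpha\alpha'}m^{k-|\alpha'|}$. We use the Weyl calculus for the temperate metric $dx^2+d\xi^2/m^2$ (Hörmander, 1985, Theorems 18.5.4, 18.6.3 and 18.6.7). It gives the following facts, with constants controlled by symbol seminorms.

- Symbols in $S^0$ define bounded operators.
- For $\sigma\in S^k$ and $\sigma'\in S^l$, the product of their operators has symbol $\sigma\sigma'$ modulo $S^{k+l-1}$. Their commutator, multiplied by $i$, has symbol $\{\sigma,\sigma'\}=\partial_\xi\sigma\cdot\partial_x\sigma'-\partial_x\sigma\cdot\partial_\xi\sigma'$ modulo $S^{k+l-2}$.
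- A real symbol in $S^1$ that is bounded below defines an operator that is bounded below (the sharp Gårding inequality).

Let $\theta(x)=(1-\frac12\langle x\rangle^{-c})\,x/\langle x\rangle$. Then $|\theta|\le1$ and $\partial^\alpha\theta=O(\langle x\rangle^{-|\alpha|})$. Computing the radial and tangential eigenvalues gives $\nabla\theta\succeq c_0\langle x\rangle^{-1-c}I$ for some $c_0>0$.

Recall that $|\delta|\le C_0e^{ct}\langle x\rangle^{-1-c}$. Set $\kappa=C_0/c_0$ and
$$\ell=-\operatorname{sgn}(\omega)\,\kappa e^{ct}\,\frac{\theta(x)\cdot\xi}{m}.$$
Both $\ell$ and $\langle x\rangle\partial_x\ell$ are $O(e^{ct})$ in $S^0$.

Let $E$ be the bounded self-adjoint operator with symbol $e^\ell\ge e^{-\kappa}$. As a function of $(x,\xi/\Lambda)$, this symbol has all derivatives bounded uniformly in $\Lambda$. The semiclassical Gårding inequality (Zworski, 2012, Section 4.7) therefore gives $E\ge e^{-\kappa}-O(1/\Lambda)$. Fix $\Lambda$ so that $E\ge\frac12e^{-\kappa}$.

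*Step 2: the energy inequality.* Let $w$ be an $\mathcal S$-valued solution of $\partial_tw=P_aw+f$. We claim that
$$\frac d{dt}\langle Ew,w\rangle\le C(1+|a|)e^{ct}\|w\|^2+C\|f\|\|w\|.\tag{8}$$
We have $\|\partial_tE\|\le Ce^{ct}$, so it remains to treat the three terms of $P_a=B+(\operatorname{Re}a)G+i\omega G$.

For the first term, $\mathcal T$ has symbol $-iv\cdot\xi$. The operator $K$ has symbol $-i\delta\cdot\xi$ plus the function $-\frac12(\nabla\cdot\delta+\delta\cdot\nabla\log p_t)=O(e^{ct})$. The skew-symmetric parts enter only through commutators with $E$. Since $\langle x\rangle\partial_x\ell$ is $O(e^{ct})$ in $S^0$, so is $\{(v+\delta)\cdot\xi,e^\ell\}$. Hence $|\operatorname{Re}\langle EBw,w\rangle|\le Ce^{ct}\|w\|^2$.

For the second term, $D$ has symbol in $S^1$, so $\|[D,E]\|\le Ce^{ct}$. Thus
$$\begin{aligned}\operatorname{Re}\langle EGw,w\rangle&=\operatorname{Re}\langle-Dw+\delta w,\;EDw+[D,E]w\rangle\\&\le-\tfrac12e^{-\kappa}\|Dw\|^2+Ce^{ct}\|w\|(\|Dw\|+\|w\|)\le Ce^{ct}\|w\|^2.\end{aligned}$$

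For the third term, up to an error $O(|\omega|e^{ct}\|w\|^2)$, the quantity $2\operatorname{Re}\langle i\omega EGw,w\rangle$ is the quadratic form of the symbol
$$\omega\{|\xi|^2+W,e^\ell\}+2\omega e^\ell\,\delta\cdot\xi.$$
Both $e^{-ct}\nabla W\cdot\partial_\xi\ell$ and $(\theta\cdot\xi)(x\cdot\xi)/m^3$ are bounded in $S^0$. So, up to an error of the same size, this symbol equals
$$-2|\omega|e^{ct}e^\ell\Big[\kappa\,\frac{\xi^\top\nabla\theta\,\xi}{m}-\operatorname{sgn}(\omega)e^{-ct}\delta\cdot\xi\Big].$$
Since $|\xi|-|\xi|^2/m\le m-|\xi|\le\Lambda+|x|$, the bracket is at least
$$-C_0(\Lambda+|x|)\langle x\rangle^{-1-c}\ge-C_0(\Lambda+1).$$
The bracket is also bounded in $S^1$. The sharp Gårding inequality now gives (8), and Gronwall's lemma gives (7) for $k=0$ and uniqueness.

*Step 3: higher norms and existence.* Up to an additive constant, $P_a+aN$ is a polynomial of degree at most two in $(x,\nabla)$. Its coefficients and all their spatial derivatives are $O((1+|a|)e^{ct})$, and its degree-two coefficients do not depend on $x$. Its commutator with $N$ therefore again has degree at most two, with the same coefficient bounds. It follows that
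$$\|[N^k,P_a]w\|\le C_k(1+|a|)e^{ct}\|N^kw\|.$$
Applying (8) to $N^kw$ proves (7).

For $\operatorname{Re}a>0$, the form of $-P_a$ is bounded on $Q$ and coercive after adding a constant. Lions' theorem (Dautray & Lions, 1992, Chapter XVIII) gives a unique solution in $C_tL^2\cap L^2_tQ$ on finite intervals. The same theorem applies to $N^kP_aN^{-k}$, a bounded perturbation of $P_a$. So Schwartz data give Schwartz solutions. Finally,
$$U_a(t,\tau)-U_{a'}(t,\tau)=(a-a')\int_\tau^tU_a(t,\sigma)G_\sigma U_{a'}(\sigma,\tau)\,d\sigma.$$
Together with (7), this extends the solutions continuously to $\operatorname{Re}a=0$. Iterating the identity gives holomorphy and the derivative bounds. ∎

Let $f_t=K_t\sqrt{p_t}$. This function lies in $L_t$ and is $O(e^{ct})$ in $\mathcal S$. For $\operatorname{Re}a\ge0$, define
$$w(t,a)=\sqrt{p_t}+(1+a)\int_{-\infty}^tU_a(t,\tau)f_\tau\,d\tau.\tag{9}$$
By Duhamel's formula and (7), $w(t,a)$ is the limit in $\mathcal S$ of $U_a(t,-T)\sqrt{p_{-T}}$, and it solves (6). The Fokker–Planck equation with Lipschitz drift has unique solutions, and $p_{-T}\to\mathcal N(0,I)$ in total variation. Hence $\mu_\eta$ exists and has density $\sqrt p\,w(0,\eta^2)$.

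**Lemma A.2.** *There are $\vartheta,a_0,c_1,C>0$ with the following property. Suppose that $|a|\ge a_0$, and that either $|\arg a|\le\vartheta$ and $\tau\le t$, or $|\arg(-a)|\le\vartheta$ and $t\le\tau$. Then*
$$\|U_a(t,\tau)w\|\le Ce^{-c_1|a||t-\tau|}\|w\|\qquad\text{for all }w\in L_\tau.$$

*Proof.* Freeze $t_0\in[-\infty,0]$. The semigroup $e^{\sigma G_{t_0}}$ is analytic. It is compact for $\sigma>0$, because $Q$ embeds compactly in $L^2$.

After multiplication by $\sqrt{p_{t_0}}$, this is the Fokker–Planck semigroup of $dZ=s(t_0,Z)\,d\sigma+\sqrt2\,dB$, whose transition density is strictly positive. It therefore strictly decreases the $L^1$ norm of every nonzero complex function with integral zero. So all eigenvalues of $e^{G_{t_0}}$ on $L_{t_0}$ have modulus below one. By compactness, its spectral radius there is below one. Choose $n=n(t_0)$ with $\|e^{nG_{t_0}}|_{L_{t_0}}\|\le\frac14$.

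In the rescaled time $\sigma=|a||t-\tau|\in[0,n]$, equation (6) has generator $\pm|a|^{-1}(B_t+aG_t)$. As an operator $Q\to Q'$, this is uniformly close to $G_{t_0}$ when $\tau$ is near $t_0$, $|a|$ is large and $\vartheta$ is small. The energy estimate in Lions' theorem then makes the propagator uniformly close to $e^{\sigma G_{t_0}}$ in the $L^2$ operator norm. Also, $\sqrt{p_\tau}$ is close to $\sqrt{p_{t_0}}$ in $L^2$.

Hence, for $\tau$ in a neighborhood of $t_0$, the propagator is uniformly bounded for $\sigma\le n$ and has norm at most $\frac12$ on $L_\tau$ at $\sigma=n$. Cover $[-\infty,0]$ by finitely many such neighborhoods, take the smallest $\vartheta$ and the largest $a_0$, and iterate using conservation of mass. ∎

## B A useful proposition

Let $\psi$ and $\chi$ be real functions that vanish at $x=0$ and have gradients in $\mathcal C$. Integrating along rays shows that they and their time derivatives are $O(e^{ct})$. Put $\gamma=p_te^\psi$, let $R$ be its residual, and set $\varrho=\int\|R_t\|_\infty dt$.

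For $\operatorname{Re}a\ge0$, let $y(t,a)$ solve (3) with $s=\nabla\log\gamma$, with the added source $-\nabla\cdot(\gamma\nabla\chi)$, and with zero data at $-\infty$. It is constructed as in (9).

**Proposition B.1.** *With $z=(1-a)/(1+a)$, we have $(1+a)\,y(0,a)/\sqrt{\gamma_0}=\sum_nu_nz^n$ in $L^2$ for $|z|<1$, and*
$$2e^{-\varrho}\iint|\nabla\chi|^2\gamma\,dx\,dt\le\sum_n\|u_n\|^2\le2e^{\varrho}\iint|\nabla\chi|^2\gamma\,dx\,dt.$$

*Proof.* Define $\mathcal T'$ and $H'$ like $\mathcal T$ and $H$, with $\gamma$ in place of $p_t$. Put $u=y/\sqrt\gamma$ and $\varphi=\chi\sqrt\gamma$. Direct substitution gives
$$\partial_tu=(\mathcal T'-\tfrac12R-aH')u+H'\varphi,\qquad\langle\varphi,H'\varphi\rangle=\int|\nabla\chi|^2\gamma\,dx.$$
Since $\mathcal T'$ is skew-symmetric and $H'\ge0$, we have $\|u(t,a)\|\le Ce^{ct}$ uniformly on $\operatorname{Re}a\ge0$. By Lemma A.1, $u(t,\cdot)$ is holomorphic and continuous up to the boundary. So for $\lambda>0$, Poisson's formula gives
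$$\lambda u(t,\lambda)=\frac1\pi\int_{\mathbb R}u(t,i\omega)\frac{\lambda^2\,d\omega}{\lambda^2+\omega^2}.$$

On the imaginary axis, $\frac d{dt}\|u\|^2=-\langle Ru,u\rangle+2\operatorname{Re}\langle u,H'\varphi\rangle$. Define
$$\mathcal E_\lambda(t)=\frac1\pi\int_{\mathbb R}\|u(t,i\omega)\|^2\frac{\lambda^2\,d\omega}{\lambda^2+\omega^2}.$$
Then $\mathcal E_\lambda'=-k_\lambda\mathcal E_\lambda+2\langle\lambda u(t,\lambda),H'\varphi\rangle$ for some function $k_\lambda$ with $|k_\lambda(t)|\le\|R_t\|_\infty$. Since $\mathcal E_\lambda(-\infty)=0$,
$$\mathcal E_\lambda(0)=2\int_{-\infty}^0e^{-\int_t^0k_\lambda}\,\langle\lambda u(t,\lambda),H'\varphi\rangle\,dt.\tag{10}$$

The difference $e_\lambda=\lambda u(\cdot,\lambda)-\varphi$ vanishes at $-\infty$ and solves
$$\partial_te_\lambda=(\mathcal T'-\tfrac12R-\lambda H')e_\lambda-\sqrt\gamma\,\big(\partial_t\chi+(x+s)\cdot\nabla\chi\big).$$
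The source has norm $O(e^{ct})$ and does not depend on $\lambda$. The energy identity therefore gives $\lambda\int\langle e_\lambda,H'e_\lambda\rangle\,dt\le C$. By Cauchy–Schwarz, $\int|\langle e_\lambda,H'\varphi\rangle|\,dt\le C\lambda^{-1/2}$.

So we may replace $\lambda u(t,\lambda)$ by $\varphi$ in (10) at a cost $O(\lambda^{-1/2})$. Let $\lambda\to\infty$. By monotone convergence, $\frac1\pi\int\|u(0,i\omega)\|^2d\omega$ lies between the two stated bounds.

Under $a\mapsto z$, normalized arc length on the circle corresponds to $d\omega/(\pi|1+i\omega|^2)$. Hence the last integral is the squared boundary norm of $(1+a)u(0,a)=2u(0,a)/(1+z)$. This function is a bounded holomorphic function divided by an outer function, and it has square-integrable boundary values. By Smirnov's theorem (Duren, 1970, Chapter 2), applied in an orthonormal basis of $L^2$, it lies in the Hardy space. Parseval's identity completes the proof. ∎

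## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

The implication $2\Rightarrow1$ is trivial.

**$1\Rightarrow2$.** The function $w(0,a)$ in (9) is holomorphic for $\operatorname{Re}a>0$ and continuous for $\operatorname{Re}a\ge0$. By the identity theorem, it equals a constant $w_*\in\mathcal S$ on the closed half-plane.

**$3\Rightarrow2$.** By (1), $q_t$ solves (3) for every $a$. The sampler started from $q_{-T}$ therefore outputs $q$. Since $q_{-T}\to\mathcal N(0,I)$ in total variation, $\mu_\eta=q$ for all $\eta$.

**$2\Rightarrow3$.** As above, $w(0,a)=w_*$ for $\operatorname{Re}a\ge0$. Fix $t<0$. For $\operatorname{Re}a\le0$, define $w(t,a)=U_a(t,0)w_*$.

On the imaginary axis, this definition and (9) both give Schwartz solutions of (6) with terminal value $w_*$. They coincide by the uniqueness in Lemma A.1. By Morera's theorem, $a\mapsto w(t,a)$ is entire, and (7) gives $\|w(t,a)\|\le e^{C(1+|a|)}$.

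In the left half-plane, Duhamel's formula reads
$$w(t,a)=\sqrt{p_t}+U_a(t,0)(w_*-\sqrt p)-(1+a)\int_t^0U_a(t,\tau)f_\tau\,d\tau.\tag{11}$$
Here $w_*-\sqrt p\in L_0$ and $f_\tau\in L_\tau$. In the sectors of Lemma A.2, the integrals in (9) and (11) are therefore $O(1/|a|)$, and the middle term of (11) is bounded. So $w(t,\cdot)$ is bounded on both sectors.

Each of the two remaining sectors has opening $\pi-2\vartheta<\pi$. Since $w(t,\cdot)$ has exponential type, the Phragmén–Lindelöf principle bounds it there too. By Liouville's theorem, $w(t,a)$ does not depend on $a$.

Thus a single family of densities $q_t=\sqrt{p_t}\,w(t,a)$ solves (3) for every $a\ge0$. Comparing coefficients of $a$ gives $\Delta q_t=\nabla\cdot(q_ts)$. Substituting this back into (3) gives (1). So $q_t$ is the forward noising of $q_0=\mu_0$, which proves statement 3.

If $s=\nabla\log\gamma_t$ is conservative, the condition reads $H'(q_t/\sqrt{\gamma_t})=0$, with $H'$ as in Appendix B. Pairing with the Schwartz function $q_t/\sqrt{\gamma_t}$ gives $\nabla(q_t/\gamma_t)=0$. Hence $s=\nabla\log q_t$. ∎

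### C.2 Proof of Corollary 3.2

The admissible network $\nabla\log p^*_t$ attains $\beta\log Z_\beta$ in (4) for every $\eta$. So $s$ is a maximizer exactly when $\mu_\eta=p^*$ for $\nu$-almost every $\eta$. Every set of full $\nu$-measure contains infinitely many points of the compact support. Theorem 3.1 now gives all the claims. ∎

### C.3 Proof of Proposition 3.3

We may assume that $\varepsilon$ is small. Fix a measurable $g$ with $|g|\le1$, and put $\Psi(a)=\langle w(0,a),g\sqrt p\rangle-\mathbb E_{p^*}g$. By Lemma A.1 and (9), $\Psi$ and each of its derivatives are bounded on the half-disc $\{\operatorname{Re}a\ge0,\ |a|\le\eta_2^2+1\}$. These bounds have the dependence stated in the proposition.

Pinsker's inequality gives $\int_{\eta_1}^{\eta_2}|\Psi(\eta^2)|^2d\eta\le2\varepsilon$. Since $\Psi$ is Lipschitz, $|\Psi|\le C\varepsilon^{1/3}$ on the segment $[\eta_1^2,\eta_2^2]$.

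Consider the half-disc slit along this segment. By Hopf's lemma, the harmonic measure of the slit is at least a constant times $a$ at small real $a>0$. The two-constants theorem gives $|\Psi(a)|\le C\varepsilon^{c_2a}$ at such points, for some $c_2>0$.

Put $\lambda=(\log(1/\varepsilon))^{-1/2}$. The bound on $\Psi^{(2k)}$ gives
$$\Big|\sum_{j=0}^{2k}(-1)^j\binom{2k}{j}\Psi(j\lambda)\Big|\le C_k\lambda^{2k}.$$
Hence $|\Psi(0)|\le C_k(\lambda^{2k}+e^{-c_2/\lambda})\le C_k'\lambda^{2k}$. Take the supremum over $g$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Let $U^0$ be the propagator for $\delta=0$. The estimates of Lemma A.1 hold uniformly for the perturbations $\varepsilon\delta$ with $|\varepsilon|\le1$. So (9) and Duhamel's formula give
$$J\delta(z)=\frac{1+a}{\sqrt p}\int_{-\infty}^0U_a^0(0,t)\,D^*(\delta\sqrt{p_t})\,dt.\tag{12}$$

*Isometry.* Let $\delta=\nabla\chi$ with $\chi$ smooth and compactly supported. Apply Proposition B.1 to $\chi-\chi(t,0)$ with $\psi=0$, so that $\varrho=0$. This gives $\|J\delta\|_{\mathcal H^2}^2=2\mathcal L(\delta)$. The coefficients have mean zero by conservation of mass. Thus $J$ extends from these fields to an isometry $\bar J:\mathcal G\to\mathcal H^2$.

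*Duality.* Fix a real $a>0$. Let $r$ be a smooth compactly supported function minus its $p$-mean; such functions are dense in the mean-zero subspace of $L^2(p)$. Define $V$ by $V_t\sqrt{p_t}=U^0_{-a}(t,0)(r\sqrt p)$. This product solves the adjoint of $\partial_tw=(\mathcal T-aH)w$. Hence, for all $\delta\in\mathcal C$, formula (12) gives
$$\mathbb E_p[r\,J\delta(z)]=(1+a)\int_{-\infty}^0\mathbb E_{p_t}[\delta\cdot\nabla V_t]\,dt.\tag{13}$$

We also have $\mathbb E_{p_t}V_t=0$ and $\frac d{dt}\mathbb E_{p_t}V_t^2=2a\,\mathbb E_{p_t}|\nabla V_t|^2$. For very negative $t$, we have $-\nabla^2\log p_t\succeq\frac12I$, so $p_t$ satisfies a Poincaré inequality with constant $2$. It follows that $\mathbb E_{p_t}V_t^2\to0$ as $t\to-\infty$, and therefore
$$2a\,\mathcal L(\nabla V)=\mathbb E_pr^2.\tag{14}$$

Cutting off in time and space shows that $\nabla V\in\mathcal G$. So the right side of (13) is continuous in $\delta$ and depends only on $\Pi\delta$. Consequently $J\delta=\bar J\Pi\delta$ on $(-1,1)$, which proves (5).

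*Surjectivity.* Let $k_z(\zeta)=(1-z\zeta)^{-1}$ be the reproducing kernel of the scalar Hardy space. Equation (13) says that $\bar J^*(k_zr)=\frac{1+a}2\nabla V$. By (14),
$$\|\bar J^*(k_zr)\|^2=\frac{(1+a)^2}{4a}\,\mathbb E_pr^2=\frac{\mathbb E_pr^2}{1-z^2}=\|k_zr\|_{\mathcal H^2}^2.$$
Since $\bar J\bar J^*$ is the orthogonal projection onto the range of $\bar J$, the vector $k_zr$ lies in that range. These vectors span a dense subspace of $\mathcal H^2$, and the range is closed. ∎

### D.2 Proof of Theorem 4.2

Let $q=\sqrt{p_t}\,w(t,a)$. The difference $q-p_t$ solves (3) with the source $-(1+a)\nabla\cdot(p_t\nabla\psi)$. For $\chi=1-e^{-\psi}$, we have $p_t\nabla\psi=\gamma\nabla\chi$. So $q-p_t=(1+a)y$ in the notation of Proposition B.1, and
$$\|u_n\|^2=\mathbb E_p\big[e^{-\psi_0}g_n^2\big],\qquad\int|\nabla\chi|^2\gamma\,dx=\mathbb E_{p_t}\big[e^{-\psi_t}|\delta|^2\big].$$
Removing the two exponential weights costs a factor of at most $e^{2\sup|\psi|}$. ∎

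### D.3 Proofs of Corollaries 4.3 and 4.4

Let $\bar r=r-\mathbb E_pr$ and $\Psi(\zeta)=\sum_n\mathbb E_p[\bar rg_n]\zeta^n$. Then $\Psi(z)=\mathbb E_{\mu_\eta}r-\mathbb E_pr$. By Theorem 4.2, $\Psi$ has Hardy norm at most $A$. Let $z_k$ correspond to $\eta_k$. We use the identities
$$\|k_z\|=\frac{1+\eta^2}{2\eta},\qquad\|k_z-1\|=\frac{|1-\eta^2|}{2\eta},\qquad\Big|\frac{z-z_k}{1-zz_k}\Big|=\frac{|\eta^2-\eta_k^2|}{\eta^2+\eta_k^2}.$$

Part 1 follows from $\Psi(z)-\Psi(0)=\langle\Psi,k_z-1\rangle$.

For part 2, let $\mathcal B$ be the Blaschke product with zeros $z_k$. Then $\Psi/\mathcal B$ has the same Hardy norm as $\Psi$, so $|\Psi(z)|\le A\,|\mathcal B(z)|\,\|k_z\|$.

For part 3, note that $1-|z_k|$ is comparable to $\min(\eta_k^2,\eta_k^{-2})$. The zeros of a nonzero Hardy function satisfy $\sum_k(1-|z_k|)<\infty$. So $\Psi=0$ for every $r$, and all the $g_n$ vanish. The lower bound in Theorem 4.2 gives $\delta=0$.

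The same arguments apply to $\bar J\delta$ with $M=0$. By surjectivity, we may choose $\bar J\delta=(k_z-1)\bar r$ or $\bar J\delta=\mathcal Bk_z\bar r$, which attain the bounds in parts 1 and 2 respectively. If the series in part 3 converges, then so does the infinite Blaschke product. In that case take $\bar J\delta=\mathcal Bg$ for any nonzero mean-zero $g$.

For Corollary 4.4, let $(\delta_i)$ be an orthonormal basis of $S$, and put $\Psi_i=\mathbb E_p[r\bar J\delta_i]$. Then $\Gamma=(1-z^2)\sum_i\Psi_i(z)^2$. Every Hardy function satisfies $(1-z^2)\Psi(z)^2\to0$ as $z\to\pm1$. Indeed, this holds for polynomials, which are dense, and the quantity is always at most $\|\Psi\|^2$.

Finally, let $z_0$ correspond to $\eta_0$. The case $\bar r=0$ is trivial. Otherwise, take $S$ spanned by $\bar J^{-1}(k_{z_0}\bar r)$. Then
$$\Gamma(\eta)=\operatorname{Var}_p(r)\,\frac{(1-z^2)(1-z_0^2)}{(1-zz_0)^2}=\operatorname{Var}_p(r)\Big(\frac{2\eta\eta_0}{\eta^2+\eta_0^2}\Big)^2.\qquad∎$$
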